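# Policy Iteration for Entropy-Regularized Control of Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Zhou proved that policy iteration converges for entropy-regularized drift control on an infinite horizon, provided that the diffusion is uniformly elliptic. We replace ellipticity by the condition that the noise vector fields and their first Lie brackets span the state space. The covariance matrix may then be singular at every point, and the control may act in directions that carry no noise. For smooth data the algorithm is well defined, and its values and policies converge geometrically for every discount rate and every temperature. The proof does not use uniform derivative bounds for the iterates. It compares occupation measures, through an entropy estimate whose right-hand side is the current error of the algorithm. The optimal value is also shown to be the unique classical solution of the exploratory Hamilton–Jacobi–Bellman equation. An example shows that this conclusion fails once one further order of brackets is allowed.

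**MSC (2020):** 93E20, 35H20, 60H10

**Keywords:** policy iteration, entropy regularization, degenerate diffusion, Hörmander's condition, occupation measure.

## 1. Introduction

A policy iteration algorithm (PIA) alternates between computing the value of a policy and choosing the best response to that value. In the entropy-regularized model of Wang, Zariphopoulou and Zhou [21], the best response is a Gibbs density built from the gradient of the current value. The values increase along the iteration. The difficulty is to show that they increase to the optimum.

Without regularization, an exponential rate for drift control was obtained by Kerimkulov, Šiška and Szpruch [10]. For the regularized problem on an infinite horizon, the general convergence theorem is due to Huang, Wang and Zhou [9], who prove a uniform $\mathcal C^2$ bound for the iterates and conclude by compactness. Ma, Wang and Zhang [13] and Tran, Wang and Zhang [20] obtain super-exponential and exponential rates, respectively, for a large discount rate. They also treat special cases of a controlled diffusion, as does Miao [14]. General controlled diffusions are covered by Deng, Wang, Yu and Zhang [4] on a finite horizon, and by Wang and Zhou [22], who allow unbounded coefficients and obtain algebraic rates.

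These results all assume a uniformly elliptic covariance matrix, so they require at least as many Brownian motions as state variables. For deterministic problems, Tang, Tran and Zhang [19] modify the algorithm by a discretization with numerical viscosity. We know of no convergence theorem for the unmodified PIA in a general model where the controlled drift leaves the range of the diffusion coefficient.

This paper proves such a theorem. We assume Hörmander's condition [8] of step two (Assumption 2.1) and place no restriction on the direction of the drift. Our main result, Theorem 4.1, gives
$$\|V^*-v^n\|_\infty\le C\ln\big(2+\|Dv^0\|_\infty\big)\,q^n,\qquad q<1,$$
for every discount rate and temperature, together with a matching bound for the policies. The constants involve only two derivatives of the data in any dimension, whereas [9] assumes $\lfloor d/2\rfloor+2$. In the degenerate case we use smooth data to guarantee that the iterates are classical solutions, but the higher derivatives do not enter the estimate. The bracket order in the theorem cannot be raised: Section 5 gives a smooth problem of step three whose Hamilton–Jacobi–Bellman (HJB) equation has no solution in $\mathcal C^2$.

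The obstacle is one of scaling. In time $t$, the noise moves the state a distance of order $t$ along a bracket, and so does the drift. The drift is therefore not a lower-order term, and Girsanov's theorem cannot remove it. We work instead with occupation densities. Proposition 3.1 shows that the set where such a density is very large or very small is controlled by the squared distance between the drift and a reference drift. When the reference is the optimal drift, entropy regularization bounds that distance by the error of the algorithm. This closes a linear recursion for the errors.

Several ingredients are borrowed.

- The logarithmic entropy bound is from [9].
- The Bellman residual is used together with a switching argument in [4, 22].
- Perturbing a coefficient to estimate a derivative is Lin's device [12].
- Treating occupation densities as Muckenhoupt weights follows Fabes and Stroock [5], and the stopping argument is that of Coifman and Fefferman [2].
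- The heat-flow computation is in the tradition of [1, 17].

Along the way we need estimates of Krylov–Safonov type [11]; see [6, 7] for other degenerate settings. We prove the versions we use, and claim no priority for these auxiliary estimates or for the use of entropy to obtain them.

Section 2 describes the model. Section 3 studies occupation measures. Section 4 proves the main theorem, and Section 5 contains the example.

### 1.1 Notation

The space $\mathcal C^k$ consists of the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded and continuous, and $\mathcal C^\infty=\bigcap_k\mathcal C^k$. We write $[f]_\alpha$ for the Hölder seminorm on $\mathbb R^d$, and $f\in\mathcal C^{k,\alpha}$ if $f\in\mathcal C^k$ and $[D^kf]_\alpha<\infty$. Lebesgue measure is $|E|$, a prime on a matrix denotes its transpose, and $\dagger$ denotes a formal adjoint. Constants $c,C>0$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

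For $\sigma:\mathbb R^d\to\mathbb R^{d\times\bar d}$ with columns $\sigma_i$, and a vector field $\beta$, set
$$a=\sigma\sigma',\qquad Z_i=\sigma_i\cdot D,\qquad Zf=(Z_if)_i,\qquad[\sigma_i,\sigma_j]=Z_i\sigma_j-Z_j\sigma_i,$$
$$L^\beta f=\tfrac12\operatorname{tr}(aD^2f)+\beta\cdot Df .$$
These operators act on vector-valued functions componentwise.

## 2. The Model and Preliminaries

Let $U\subset\mathbb R^\ell$ satisfy $0<|U|<\infty$, and fix $\rho,\lambda>0$. A relaxed control is an adapted process $\pi$ of probability densities on $U$. Its state and value are
$$dX_t=\int_Ub(X_t,u)\pi_t(u)\,du\,dt+\sigma(X_t)\,dW_t,$$
$$V^\pi(x)=\mathbb E_x\int_0^\infty e^{-\rho t}\int_U\big(r(X_t,u)-\lambda\ln\pi_t(u)\big)\pi_t(u)\,du\,dt .$$
The control is admissible if the state equation has a unique strong solution and $V^\pi$ is finite. Let $V^*$ be the supremum of $V^\pi$ over admissible controls. The data are Borel, and
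$$\Lambda_k:=\sup_{u\in U}\big(\|b(\cdot,u)\|_{\mathcal C^k}+\|r(\cdot,u)\|_{\mathcal C^k}\big)+\|\sigma\|_{\mathcal C^k}.$$
We assume $\Lambda_2<\infty$ throughout.

**Assumption 2.1.** There is $\eta_0>0$ such that, for all $x,\xi\in\mathbb R^d$,
$$\sum_i(\sigma_i(x)\cdot\xi)^2+\sum_{i,j}\big([\sigma_i,\sigma_j](x)\cdot\xi\big)^2\ge\eta_0|\xi|^2. \tag{2.1}$$

Uniform ellipticity is (2.1) without the second sum. The next assumption is the same as in [9].

**Assumption 2.2.** The functions $b$ and $r$ are Lipschitz in $u$, uniformly in $x$. Every point of $U$ is the vertex of a truncated cone contained in $U$, of fixed positive radius and opening (an interval of fixed length if $\ell=1$).

### 2.1 The Algorithm

Define
$$H(x,y)=\lambda\ln\int_Ue^{(b(x,u)\cdot y+r(x,u))/\lambda}\,du,\qquad \Gamma(x,y,u)=e^{(b(x,u)\cdot y+r(x,u)-H(x,y))/\lambda}.$$
Writing $\mathrm{KL}$ for relative entropy, every density $\varpi$ on $U$ satisfies
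$$\int_U(b\cdot y+r-\lambda\ln\varpi)\,\varpi\,du=H(x,y)-\lambda\,\mathrm{KL}\big(\varpi\,\|\,\Gamma(x,y,\cdot)\big). \tag{2.2}$$
Under Assumption 2.2, the function $\ln\Gamma(x,y,\cdot)$ varies by at most a constant on a cone of radius $c/(1+|y|)$. Since $\Gamma$ integrates to one, this gives the following bound from [9]:
$$\Gamma(x,y,u)\le C(1+|y|)^\ell. \tag{2.3}$$

The HJB equation is
$$\rho v=\tfrac12\operatorname{tr}(aD^2v)+H(x,Dv). \tag{2.4}$$
Given $v^0\in\mathcal C^{1,1}$, the PIA sets
$$\pi^n(x,u)=\Gamma(x,Dv^{n-1}(x),u),\qquad v^n=V^{\pi^n},\qquad n\ge1 .$$
With $b^n=\int_Ub\,\pi^n\,du$, the evaluation equation is
$$(\rho-L^{b^n})v=\int_U(r-\lambda\ln\pi^n)\,\pi^n\,du. \tag{2.5}$$
We call a run of the PIA *classical* if $v^n\in\mathcal C^2$ for all $n\ge1$.

We use the main theorem of [9] in the following form: if $a$ is uniformly elliptic, $\Lambda_{\lfloor d/2\rfloor+2}<\infty$ and Assumption 2.2 holds, then (2.4) has a solution in $\mathcal C^2$.

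### 2.2 Two Basic Lemmas

The first lemma needs no nondegeneracy.

**Lemma 2.1.**

(i) If $v\in\mathcal C^2$ solves (2.4), then $v=V^*$ and the feedback $\Gamma(x,Dv(x),\cdot)$ is optimal.

(ii) If $v^{n-1}\in\mathcal C^{1,1}$, then $\pi^n$ is admissible. A function in $\mathcal C^2$ solves (2.5) if and only if it equals $v^n$.

*Proof.* Both feedbacks have a bounded Lipschitz drift and a bounded continuous running reward, so they are admissible. In (i), Itô's formula and (2.2) give, for every admissible $\pi$,
$$v(x)-V^\pi(x)=\lambda\,\mathbb E_x\int_0^\infty e^{-\rho t}\,\mathrm{KL}\big(\pi_t\,\|\,\Gamma(X_t,Dv(X_t),\cdot)\big)\,dt .$$
This is nonnegative and vanishes for the stated feedback. Part (ii) follows from Itô's formula and the Markov property. ∎

For the second lemma and for Section 3, let $\sigma$ satisfy (2.1), and let $\beta,\beta_0$ be vector fields with
$$\|\sigma\|_{\mathcal C^2}+\|\beta\|_\infty+\|\beta_0\|_{\mathcal C^1}\le B .$$
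We call these coefficients *regular* if they belong to $\mathcal C^\infty$ and $a$ is uniformly elliptic. Regularity serves only to justify computations. Unless stated otherwise, **constants there depend only on $d,\bar d,\eta_0,B,\rho$**. In particular, they do not depend on the ellipticity constant or on derivatives of $\beta$.

General coefficients will be approximated by mollifying them at scale $\iota$ and appending the columns of $\iota I$ to $\sigma$. For small $\iota$, this preserves (2.1) with $\eta_0/2$.

**Lemma 2.2.** Let the coefficients be regular.

(i) If $f$ is bounded and Lipschitz, and $\Phi$ is a smooth vector field with $\Phi,D\Phi\in L^1$, then
$$\Big|\int\Phi\cdot Df\Big|\le C\int\big(|\Phi|+|Z\Phi|\big)\,|Zf|. \tag{2.6}$$

(ii) The transition density of $L^{\beta_0}$ satisfies $p_s(x,y)\le Cs^{-d}e^{-|x-y|}$ for $0<s\le1$.

The proof is in Appendix A.

## 3. Occupation Measures under a Bounded Drift

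The coefficients are regular in this section, except in Corollary 3.1. Let $X$ have generator $L^\beta$. For a rate $\varrho>0$ and a finite initial measure $\nu$, the occupation measure is
$$\mu(E)=\varrho\int_0^\infty e^{-\varrho t}\,\mathbb P_\nu(X_t\in E)\,dt .$$
It has the same mass as $\nu$, and its density $m$ satisfies
$$\int m\,(\varrho-L^\beta)f=\varrho\int f\,d\nu,\qquad f\in\mathcal C^2. \tag{3.1}$$

### 3.1 An Entropy Estimate

Choose $\kappa\in(0,\frac12]$, depending only on $d,\bar d,B,\rho$, so small that every translate $\phi$ of $e^{-2\kappa\sqrt{1+|x|^2}}$ satisfies $L^\beta\phi\le\frac\rho2\phi$. For $x_0\in\mathbb R^d$, let $\omega$ be the probability density proportional to $e^{-\kappa\sqrt{1+|x-x_0|^2}}$. No constant below depends on $x_0$.

Take $\varrho=\rho$ and $\nu=\omega+\nu^\circ$, where $\nu^\circ$ is either zero or a smooth probability density supported in $B_1(x_0)$. Applying (3.1) to the translates $\phi$ gives
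$$\int e^{-|x-y|}m(y)\,dy\le C\omega(x). \tag{3.2}$$

**Proposition 3.1.** In this setting:

(i) $\int m\ln^+(m/\omega)\le C$.

(ii) If $\nu=\omega$, there is a constant $k_1$ such that
$$\int_{\{|\ln(m/\omega)|>k_1\}}(m+\omega)\le C\int|\beta-\beta_0|^2\,m .$$

*Proof.* Write $L=L^{\beta_0}$ and $\gamma=\beta-\beta_0$. For (i) we may take $\beta_0=0$. Fix $C_0$ with $|L^\dagger\omega|\le C_0\omega$.

*Step 1: smoothing the equation.* We have $DLf=\mathcal MDf$, where
$$(\mathcal M\varphi)_k=L\varphi_k+\sum_i\partial_k\sigma_i\cdot Z_i\varphi+\partial_k\beta_0\cdot\varphi .$$
Taking adjoints gives $L^\dagger\operatorname{div}=\operatorname{div}\mathcal M^\dagger$. For $0\le s\le1$, solve
$$\partial_sm_s=L^\dagger m_s,\qquad\partial_s\nu_s=L^\dagger\nu_s,\qquad\partial_sj_s=\mathcal M^\dagger j_s,$$
with initial values $m$, $\nu$ and $\gamma m$.

By (3.2) and interior elliptic estimates, $m/\omega\in\mathcal C^\infty$. By parabolic theory, $m_s/\omega$, $\nu_s/\omega$ and $j_s/\omega$ are then bounded with all their derivatives. The maximum principle gives $m_s\ge c\omega$. These qualitative facts justify the integrations by parts below.

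By (3.1), the identity
$$L^\dagger m_s=\rho(m_s-\nu_s)+\operatorname{div}j_s \tag{3.3}$$
holds at $s=0$. Both sides solve $\partial_sf=L^\dagger f$, so it holds for all $s$.

Put $\gamma_s=j_s/m_s$ and $F(s)=\int(|\gamma_s|^2+|Z\gamma_s|^2)\,m_s$. Since $L|\gamma_s|^2=2\gamma_s\cdot L\gamma_s+|Z\gamma_s|^2$,
$$\frac d{ds}\int|\gamma_s|^2m_s=\int\big(2\gamma_s\cdot\mathcal M\gamma_s-L|\gamma_s|^2\big)m_s\le\int\big(C|\gamma_s|^2-\tfrac12|Z\gamma_s|^2\big)m_s .$$
Gronwall's lemma yields
$$\int_0^1F(s)\,ds\le C\int|\gamma|^2m. \tag{3.4}$$

*Step 2: a differential inequality.* Let $\mathcal I$ be either $(1,\infty)$ or $(0,1)$. Set
$$\Psi(z)=(z\ln z-z+1)\mathbf 1_{\mathcal I}(z),\qquad\psi(z)=z\Psi'(z)-\Psi(z)=(z-1)\mathbf 1_{\mathcal I}(z).$$
For a positive function $K=K(s)$, put $z=m_s/(K\omega)$ and define the following functions of $s$:
$$h=\int K\omega\,\Psi(z),\qquad N=\int K\omega\,|\psi(z)|,\qquad J=\frac12\int_{\{z\in\mathcal I\}}K\omega\,\frac{|Zz|^2}z,$$
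$$G=-\int\Psi'(z)\,L^\dagger m_s,\qquad\Pi=\rho\int\Psi'(z)\,(m_s-\nu_s).$$
Differentiating $h$ gives
$$h'=-G-K'\int\omega\,\psi(z). \tag{3.5}$$
Expanding the identity $\int L^\dagger(K\omega\Psi(z))=0$ by the chain rule gives $G=J-K\int\psi(z)L^\dagger\omega$. Hence $|G-J|\le C_0N$.

Now multiply (3.3) by $\Psi'(z)$ and integrate. Using $z\Psi''=\psi'$, then (2.6) and the Cauchy–Schwarz inequality, we get
$$G+\Pi=\int j_s\cdot D\big(\Psi'(z)\big)=\int K\omega\,\gamma_s\cdot D\big(\psi(z)\big)\le C\sqrt{FJ}\le\tfrac12J+CF .$$
Therefore, for a constant $C_1$ independent of $K$,
$$G+2\Pi\le C_1(F+N),\qquad G\ge-C_1N. \tag{3.6}$$

*Step 3: large values.* By Lemma 2.2(ii) and (3.2), there is $K_1\ge e^{C_0}$ with $m_s\le K_1s^{-d}\omega$. Take $\mathcal I=(1,\infty)$ and $K(s)=K_1e^{C_1(1-s)}$. Then $z\le s^{-d}$, so $h(1)=0$. By (3.5) and (3.6),
$$-h'=G-C_1N\le C_1F-2\Pi .$$
Since $\nu_s$ has mass at most $2$, we have $-\Pi\le2\rho d\ln(1/s)$. Integrating in $s$ and using (3.4) gives $h(0)\le C$, which proves (i).

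If $\nu=\omega$, then $e^{-C_0}\omega\le\nu_s\le e^{C_0}\omega\le K\omega$. Thus $\Pi\ge0$, and $h(0)\le C\int|\gamma|^2m$.

*Step 4: small values.* Let $\nu=\omega$ and $\mathcal I=(0,1)$, and let $K$ be a small constant. On $\{z<1\}$ we have $-\Psi'(z)\ge|\psi(z)|$ and $\nu_s-m_s\ge(e^{-C_0}-K)\omega$. So $K$ can be chosen to make $2\Pi\ge(2C_1+1)N$.

Then (3.6) gives $N\le C_1F$ and $-h'=G\le C_1F$. Also $h\le N$, because $\Psi\le|\psi|$ on $(0,1)$. Consequently
$$h(0)\le C_1F(s)+C_1\int_0^1F\qquad\text{for every }s\in[0,1].$$
Integrating in $s$ gives $h(0)\le C\int|\gamma|^2m$.

Finally, $z\ln z-z+1\ge c(1+z)$ when $|\ln z|\ge2$. The two bounds on $h(0)$ therefore prove (ii). ∎

### 3.2 Passing to Small Scales

In step two, the control balls of [15] can be replaced by ellipsoids. Set
$$A_{x,\delta}=\big(\delta^2a(x)+\delta^4I\big)^{1/2},\qquad Q(x,\delta)=x+A_{x,\delta}B_1(0),$$
and let $RQ$ denote the dilate of $Q$ by the factor $R$ about its center. Since $\sigma$ is Lipschitz,
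$$|A_{z,\delta}\,\xi|\le\big(1+C|z-x|/\delta\big)\,|A_{x,\delta}\,\xi|. \tag{3.7}$$
Directly from the definition,
$$B_{\delta^2}(x)\subset Q(x,\delta),\qquad RQ(x,\delta)\subset Q(x,R\delta)\subset R^2Q(x,\delta)\quad(R\ge1),$$
and $Q(x,\delta)\subset B_{C\delta}(x)$ for $\delta\le1$. It follows that there is a constant $R_0$ such that, for $\delta,\delta'\le1$ with $\delta'\le2\delta$,
$$Q(x',\delta')\cap Q(x,\delta)\ne\emptyset\quad\Longrightarrow\quad Q(x',\delta')\subset R_0Q(x,\delta). \tag{3.8}$$

**Lemma 3.1.** For each $R\ge1$ there are $c,\theta\in(0,1)$ with the following property. If $Q=Q(x,\delta)$ with $\delta\le1$, and $E\subset Q$ is Borel with $|E|\ge(1-\theta)|Q|$, then
$$\int_0^{\delta^2}\mathbb P_z(X_t\in E)\,dt\ge c\,\delta^2\qquad\text{for all }z\in RQ .$$

*Proof.* Constants may depend on $R$, and balls without a stated center are centered at $0$.

*Step 1: rescaling.* Let $A=A_{x,\delta}$ and $Y_t=A^{-1}(X_{\delta^2t}-x)$. We have $\|A\|\le C\delta$ and $\|A^{-1}\|\le\delta^{-2}$. So $Y$ has drift bounded by $B$, and its noise fields $\tilde\sigma_i(y)=\delta A^{-1}\sigma_i(x+Ay)$ satisfy
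$$|\tilde\sigma_i(0)|\le1,\qquad|D\tilde\sigma_i|+|D^2\tilde\sigma_i|\le C. \tag{3.9}$$
Their brackets are $\delta^2A^{-1}[\sigma_i,\sigma_j](x+Ay)$. By (2.1) and (3.7), the left side of (2.1) for $\tilde\sigma$ at $y$ is at least
$$c\,|A_{x+Ay,\delta}A^{-1}\xi|^2\ge c\,(1+|y|)^{-2}|\xi|^2 .$$

Multiply $\tilde\sigma$ by a compactly supported cutoff equal to $1$ on $B_{R+3}$. Append the columns of $\chi I$, where $\chi$ is smooth, vanishes on $B_{R+1}$ and equals $1$ outside $B_{R+2}$. The new coefficients are regular and satisfy our standing bounds uniformly in $x$ and $\delta$. The law of $Y$ up to its exit from $B_{R+1}$ is unchanged. From now on we use the modified process, started at $y\in B_R$.

*Step 2: reaching $B_1$.* This is the usual support argument [18]. Following $\tilde\sigma_i,\tilde\sigma_j,-\tilde\sigma_i,-\tilde\sigma_j$ for a time $t$ each displaces a point by $t^2[\tilde\sigma_i,\tilde\sigma_j]+O(t^3)$. By the bracket condition, any point can therefore be displaced by $-y/N+O(N^{-3/2})$, by following the fields $\pm\tilde\sigma_i$ for a total time $O(N^{-1/2})$.

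Repeat this $N$ times, with $N$ a large constant, and reparametrize. We obtain a path $\dot\phi=\tilde\sigma(\phi)\zeta$ on $[0,2]$ such that $\phi(0)=y$, $|\phi|\le R+\frac12$, $|\phi(1)|\le\frac12$, $|\zeta|\le C$, and $\zeta=0$ on $[1,2]$.

Change the measure so that the Brownian motion acquires the drift $\tau^{-1}\zeta(t/\tau)$. Under the new measure, Gronwall's lemma bounds the mean of $\sup_{t\le2}|Y_{\tau t}-\phi(t)|^2$ by $C\tau$. Fix $\tau\le\frac12$ so small that the event
$$\{Y_t\in B_{R+1}\text{ on }[0,2\tau],\ \ Y_t\in B_1\text{ on }[\tau,2\tau]\}$$
has new probability at least $\frac12$. The Girsanov density has second moment at most $e^{C/\tau}$. By Cauchy–Schwarz, the event has original probability at least a constant $c_0>0$.

*Step 3: removing a small set.* Let $E'=B_1\setminus A^{-1}(E-x)$, so that $|E'|\le\theta|B_1|$. Apply Proposition 3.1(i) to $Y$, with discount rate $1$ and $x_0=y$. It bounds the occupation measure of $E'$ by $C(K\theta+1/\ln K)$ for every $K>1$. Let $\nu^\circ$ tend to the point mass at $y$. By the strong Feller property,
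$$\int_0^1\mathbb P_y(Y_t\in E')\,dt\le C\big(K\theta+1/\ln K\big).$$
Choose $K$ and then $\theta$ to make this at most $c_0\tau/2$. The expected time spent in $B_1\setminus E'$, before time $1$ and before leaving $B_{R+1}$, is then at least $c_0\tau/2$. ∎

Now let $\varrho>0$ be arbitrary and put $\delta_0=\min(1,\varrho^{-1/2})$. By the Markov property, $\int\mathbb P_z(X_t\in E)\,\mu(dz)\le e^{\varrho t}\mu(E)$. Hence, for $\delta\le\delta_0$ and $Q,E,R$ as in Lemma 3.1,
$$\mu(E)\ge c\,\mu(RQ),\qquad\mu(E)\ge c\,\varrho\,\delta^2\,\nu(RQ). \tag{3.10}$$
Write $m_Q=\mu(Q)/|Q|$ and $\bar m(x)=m_{Q(x,\delta_0)}$.

**Proposition 3.2.** Let $\nu$ be $\omega$ or a unit point mass. Let $\vartheta$ be a Borel function with $C_*^{-1}\bar m\le\vartheta\le C_*\bar m$, and put $w=m/\vartheta$. There are $\varepsilon\in(0,1]$ and $C$, depending also on $C_*$ but not on $\varrho$, such that $\int\vartheta\le C$ and, for all $k\ge0$,
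$$\int_{\{|\ln w|>k\}}e^{\varepsilon(|\ln w|-k)}(m+\vartheta)\le C\,T(k),\qquad T(k):=\int_{\{|\ln w|>k\}}(m+\vartheta).$$

*Proof.* If $z\in Q(x,\delta_0)$, then (3.8) gives $x\in R_0Q(z,\delta_0)$ and $|Q(x,\delta_0)|\asymp|Q(z,\delta_0)|$. Fubini's theorem then yields $\int\bar m\le C$.

If $z\in R_0Q(x,\delta_0)$, then by (3.7) each of $Q(x,\delta_0)$ and $Q(z,\delta_0)$ lies in a fixed dilate of the other. So (3.10) shows that $\vartheta\asymp\vartheta(x)$ on $R_0Q(x,\delta_0)$.

Let $k>\ln C_*$. Take a point $x$, other than a possible atom of $\nu$, with $|\ln w(x)|>k$. The continuous function $\delta\mapsto m_{Q(x,\delta)}/\vartheta(x)$ tends to $w(x)$ as $\delta\to0$ and lies in $[C_*^{-1},C_*]$ at $\delta_0$. So it equals $e^k$ or $e^{-k}$ at some $\delta_x<\delta_0$. By Vitali's selection and (3.8), there is a countable disjoint family of these ellipsoids $Q(x,\delta_x)$ whose $R_0$-dilates cover $\{|\ln w|>k\}$ up to a null set.

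Let $Q=Q(x,\delta_x)$ be a selected ellipsoid. By (3.10) with $R=1$, the set $Q\cap\{m<c\,m_Q\}$ has measure less than $(1-\theta)|Q|$. By Chebyshev's inequality, $Q\cap\{m>2m_Q/\theta\}$ has measure at most $\theta|Q|/2$. Hence $m\asymp m_Q$ on a subset of $Q$ of measure at least $\theta|Q|/2$. On that subset, $\big||\ln w|-k\big|<k_0$ for a constant $k_0\ge\ln C_*$. Using (3.10) again,
$$\int_{R_0Q}(m+\vartheta)\le C\big(m_Q+\vartheta(x)\big)|Q|\le C\int_{Q\cap\{k-k_0<|\ln w|\le k+k_0\}}(m+\vartheta).$$

Summing over the family gives, for $k>k_0$,
$$T(k+k_0)\le T(k)\le C\big(T(k-k_0)-T(k+k_0)\big).$$
Thus $T(k+k_0)\le\frac C{C+1}T(k-k_0)$. Iterating, $T(k+l)\le Ce^{-2\varepsilon l}\,T(k)$ for some $\varepsilon\in(0,1]$ and all $k,l\ge0$. Integration in $l$ finishes the proof. ∎

### 3.3 Estimates for Linear Equations

Write $\langle f\rangle=\int f\omega$. The first consequence applies to degenerate coefficients.

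**Corollary 3.1.** Let $\sigma\in\mathcal C^2$ satisfy (2.1), let $\beta_0\in\mathcal C^1$, and let $\beta$ be Borel, with the bound $B$ as above. There are constants $p,K_0>1$ and $\varepsilon\in(0,1]$ such that the following hold.

(i) If $\beta$ is Lipschitz, then $\|f\|_\infty\le C\sup_x\|(\rho-L^\beta)f\|_{L^p(B_1(x))}$ for all $f\in\mathcal C^2$.

(ii) There is a function $w_\beta$, positive almost everywhere, such that
$$\langle w_\beta\,(\rho-L^\beta)f\rangle=\rho\langle f\rangle\qquad\text{for all }f\in\mathcal C^2, \tag{3.11}$$
$$\big\langle(w_\beta^{1+\varepsilon}+w_\beta^{-\varepsilon})\,\mathbf 1_{\{w_\beta\notin[1/K_0,K_0]\}}\big\rangle\le C\langle|\beta-\beta_0|^2\rangle,\qquad\langle|\beta-\beta_0|^2\rangle\asymp\langle|\beta-\beta_0|^2w_\beta\rangle. \tag{3.12}$$

*Proof.* (i) For regular coefficients, take $\varrho=\rho$, a point mass $\nu$, and $\vartheta=\bar m$. Proposition 3.2 gives $\int w^{1+\varepsilon}\bar m\le C$. Let $p=1+1/\varepsilon$. Since $\bar m(x)\le C\mu(B_C(x))$, Hölder's inequality and Fubini's theorem give
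$$\int|g|\,m\le C\Big(\int|g|^p\,\bar m\Big)^{1/p}\le C\sup_x\|g\|_{L^p(B_1(x))}.$$
Now use (3.1). Under the approximation of Section 2.2, $L^\beta f$ converges uniformly, so the estimate holds in general.

(ii) For regular coefficients, take $\varrho=\rho$ and $\nu=\omega$. By (3.2) and (3.10), $\bar m\asymp\omega$, so we may take $\vartheta=\omega$. Then $w=m/\omega$ satisfies (3.11). Propositions 3.1(ii) and 3.2 give, for a constant $K$,
$$\big\langle(w^{1+\varepsilon}+w^{-\varepsilon}-K)^+\big\rangle\le C\Delta,\qquad\Delta:=\langle|\beta-\beta_0|^2w\rangle. \tag{3.13}$$

In general, the approximating functions $w$ are bounded in $L^{1+\varepsilon}(\omega\,dx)$ by (3.13). Let $w_\beta$ be a weak limit point. The coefficients converge boundedly almost everywhere, so (3.11) and $\Delta$ pass to the limit. The left side of (3.13) is convex and lower semicontinuous in $w$, so (3.13) holds for $w_\beta$. In particular, $w_\beta>0$ almost everywhere.

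For $K_0$ large, the leftmost term of (3.12) is therefore at most $C\Delta$. Splitting according to the size of $w_\beta$ gives
$$\langle|\beta-\beta_0|^2\rangle\le K_0\Delta+C\Delta,\qquad\Delta\le t\,\langle|\beta-\beta_0|^2\rangle+Ct^{-\varepsilon}\Delta\quad(t\ge K_0).$$
Taking $t$ large proves (3.12). ∎

The second consequence is a Hölder estimate suited to derivatives of solutions.

**Corollary 3.2.** There is $\alpha\in(0,\frac12]$ with the following property. Let the coefficients be regular and let $0<t\le1$. If a vector-valued $f\in\mathcal C^2$ satisfies
$$|f|\le M,\qquad|L^\beta f|\le K\big(|Zf|+M/t\big),$$
then $[f]_\alpha\le C_KMt^{-\alpha}$.

*Proof.* Let $Q=Q(x,\delta)$ with $\delta^2\le t$. For $z\in Q$, let $\mu_z$ be the occupation measure started from $z$ with $\varrho=\delta^{-2}$.

The hypothesis gives $L^\beta|f|^2\ge\frac12|Zf|^2-C_KM^2/t$. By (3.1), $\delta^2\int|Zf|^2\,d\mu_z\le C_KM^2$. Applying (3.1) to $f$ itself then gives
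$$\Big|f(z)-\int f\,d\mu_z\Big|\le C_KM\delta/\sqrt t. \tag{3.14}$$

By (3.8) and (3.10), $\bar m\ge c/|Q|$ on $Q$. Proposition 3.2 with $\vartheta=\bar m$ therefore shows that the density of $\mu_z$ is at least $c'/|Q|$ on two thirds of $Q$. So for $z,z'\in Q$ there are random variables $\xi,\xi'$ with laws $\mu_z,\mu_{z'}$ and $\mathbb P(\xi=\xi')\ge c_1:=c'/3$.

Put $R=1+|A_{x,\delta}^{-1}(\xi-x)|+|A_{x,\delta}^{-1}(\xi'-x)|$, so that $\xi,\xi'\in Q(x,R\delta)$. Let $\tilde L$ be the generator of the rescaled process in Lemma 3.1, before the cutoff. By (3.9), for a small constant $\alpha_0\le\frac12$, the function $\phi(y)=(1+|y|^2)^{\alpha_0}$ satisfies $\tilde L\phi\le\phi/2$. Hence $\mathbb ER^{2\alpha_0}\le C$. By Hölder's inequality, a sufficiently small $\alpha<\alpha_0$ satisfies
$$\mathbb E\big[R^{2\alpha}\mathbf 1_{\{\xi\ne\xi'\}}\big]\le C^{\alpha/\alpha_0}(1-c_1)^{1-\alpha/\alpha_0}\le1-c_1/2 .$$

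Let $S$ be the supremum of $\delta^{-2\alpha}|f(z)-f(z')|$ over all $x$, all $\delta>0$ and all $z,z'\in Q(x,\delta)$. It is finite, since $f$ is bounded and Lipschitz. For $\delta^2\le t$, the coupling and (3.14) bound the quotient by $(1-c_1/2)S+C_KMt^{-\alpha}$. For $\delta^2>t$, it is at most $2Mt^{-\alpha}$. Thus $S\le C_KMt^{-\alpha}$. Since $B_{\delta^2}(x)\subset Q(x,\delta)$, we have $[f]_\alpha\le S$. ∎

## 4. Policy Improvement and the Rate of Convergence

Assumptions 2.1 and 2.2 are in force in this section. Constants depend only on $d,\bar d,\rho,\lambda,\eta_0,\Lambda_2,U$ and the Lipschitz constant in Assumption 2.2, except that estimates of order $k$ also depend on $k$ and $\Lambda_k$.

### 4.1 The Plan

1. Show that $V^*\in\mathcal C^2$, so that the optimal drift can serve as $\beta_0$ (Proposition 4.1).
2. Bound every moment of $\mathrm{KL}(\pi^n\|\pi^*)$ by a multiple of the previous weighted error (Lemma 4.1).
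3. Compare the weighted error with the gain made in the next iteration (Proposition 4.2).
4. Return to the supremum norm by Corollary 3.1(i).

### 4.2 Regularity of the Optimal Value

**Proposition 4.1.** If $\Lambda_k<\infty$ for some $k\ge2$, then (2.4) has a solution in $\mathcal C^{k,\alpha}$.

*Proof.* Approximate $\sigma$ as in Section 2.2, and mollify $b$ and $r$ in $x$. By [9] and the interior Schauder estimates, the approximate equation has a solution $v\in\mathcal C^\infty$. The maximum principle gives $\rho\|v\|_\infty\le\|H(\cdot,0)\|_\infty$. By the Arzelà–Ascoli theorem, it suffices to bound $v$ in $\mathcal C^{k,\alpha}$ uniformly in the approximation.

Let $\beta=D_yH(x,Dv)$, which is bounded by $\Lambda_0$. For $1\le j\le k$, put $f=D^jv$ and $M=1+\|f\|_\infty$. When (2.4) is differentiated $j$ times, the terms of order above $j$ that are not part of $L^\beta f$ are bounded by $C|Zf|$. This follows from the identity
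$$\tfrac12\operatorname{tr}(\partial_la\,D^2\varphi)=\sum_i\partial_l\sigma_i\cdot Z_iD\varphi .$$

*The case $j=1$.* Since $|D_xH|\le C(1+|y|)$, we have $|L^\beta f|\le C(|Zf|+M)$. Corollary 3.2 gives $[Dv]_\alpha\le CM$. Use the interpolation inequality
$$\|Dv\|_\infty\le C\big(h^{-1}\|v\|_\infty+h^\alpha[Dv]_\alpha\big)$$
with $h$ small. It bounds $M$, and hence bounds $v$ in $\mathcal C^{1,\alpha}$. The derivatives of $H$ up to order $k$ are now bounded along $(x,Dv(x))$.

*The case $j=2$.* Here $|L^\beta f|\le C(|Zf|+M^2)$. Corollary 3.2 with $t=1/M$ gives $[D^2v]_\alpha\le CM^{1+\alpha}$. With $h=\tau/M$, interpolation yields
$$M\le1+Ch^{\alpha-1}[Dv]_\alpha+Ch^\alpha[D^2v]_\alpha\le1+C\tau^{\alpha-1}M^{1-\alpha}+C\tau^\alpha M .$$
A small constant $\tau$ gives $M\le C$.

*The case $j\ge3$.* The differentiated equation is affine in the derivatives of order $j$, with coefficients that are already bounded. So $|L^\beta f|\le C(|Zf|+M)$, and the argument for $j=1$ applies. ∎

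By Lemma 2.1, this solution is $V^*$, and $\pi^*=\Gamma(\cdot,DV^*,\cdot)$ is optimal. The density $\pi^*$ is bounded below by a positive constant, and $b^*:=\int_Ub\,\pi^*\,du$ belongs to $\mathcal C^1$. From now on, Corollary 3.1 is used with $\beta_0=b^*$ and $\|\beta\|_\infty\le\Lambda_0+1$.

### 4.3 Moments of the Relative Entropy

Fix a classical run of the PIA and define
$$e^n=V^*-v^n,\qquad g^n=\lambda\,\mathrm{KL}(\pi^n\|\pi^*),\qquad\mathcal R^n=\lambda\,\mathrm{KL}(\pi^n\|\pi^{n+1}).$$
Subtracting the equations (2.4) and (2.5) and using (2.2) gives, for $n\ge1$,
$$(\rho-L^{b^n})e^n=g^n,\qquad(\rho-L^{b^{n+1}})(v^{n+1}-v^n)=\mathcal R^n, \tag{4.1}$$
$$(\rho-L^{b^*})e^n=\mathcal R^n-\lambda\,\mathrm{KL}(\pi^*\|\pi^{n+1})\le\mathcal R^n. \tag{4.2}$$
By (4.1) and Itô's formula, $v^n\le v^{n+1}\le V^*$. By (2.3),
$$g^n\le C\ln\big(2+|De^{n-1}|\big). \tag{4.3}$$

Let $\mathcal E_n=\rho\langle e^n\rangle$ and $w_n=w_{b^n}$. Then (3.11) and (4.1) give
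$$\mathcal E_n=\langle w_ng^n\rangle,\qquad\mathcal E_n-\mathcal E_{n+1}=\langle w_{n+1}\mathcal R^n\rangle. \tag{4.4}$$
Write $\mathcal D(\beta)=\langle|\beta-b^*|^2\rangle$. Pinsker's inequality gives $|b^n-b^*|^2\le Cg^n$. So (3.12) and (4.4) imply
$$\mathcal D(b^n)\le C\mathcal E_n. \tag{4.5}$$
For $K\ge K_0$, (3.12) also gives
$$\langle\mathbf 1_{\{w_\beta<1/K\}}\rangle\le CK^{-\varepsilon}\mathcal D(\beta),\qquad\langle w_\beta^{1+\varepsilon/2}\,\mathbf 1_{\{w_\beta>K\}}\rangle\le CK^{-\varepsilon/2}\mathcal D(\beta). \tag{4.6}$$

**Lemma 4.1.** For every $s\ge1$ and $n\ge2$, we have $\langle(g^n)^s\rangle\le C_s\,\mathcal E_{n-1}$.

*Proof.* For $n\ge1$ and $t\ge K_0^2$, set
$$S=\{|De^n|>t\},\qquad\beta=b^n-\mathbf 1_S\,\frac{De^n}{|De^n|}.$$
Then $(\rho-L^\beta)e^n=g^n+\mathbf 1_S|De^n|\ge t\,\mathbf 1_S$. By (3.11), $t\langle w_\beta\mathbf 1_S\rangle\le\mathcal E_n$. By (4.5), $\mathcal D(\beta)\le C\mathcal E_n+2\langle\mathbf 1_S\rangle$. Taking $K=\sqrt t$ in (4.6),
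$$\langle\mathbf 1_S\rangle\le K\langle w_\beta\mathbf 1_S\rangle+\langle\mathbf 1_{\{w_\beta<1/K\}}\rangle\le t^{-1/2}\mathcal E_n+Ct^{-\varepsilon/2}\big(\mathcal E_n+\langle\mathbf 1_S\rangle\big).$$
For $t$ larger than a constant, the last term is absorbed, and $\langle\mathbf 1_S\rangle\le Ct^{-\varepsilon/2}\mathcal E_n$.

Together with (4.3), this gives constants $l_0\ge1$ and $c>0$ such that, for $n\ge2$,
$$\langle\mathbf 1_{\{g^n>l\}}\rangle\le Ce^{-cl}\,\mathcal E_{n-1}\qquad(l\ge l_0).$$
On the other hand, (4.4)–(4.6) give
$$\langle\min(g^n,l_0)\rangle\le K_0\langle w_ng^n\rangle+l_0\langle\mathbf 1_{\{w_n<1/K_0\}}\rangle\le C\mathcal E_n\le C\mathcal E_{n-1}.$$
The two bounds prove the lemma. ∎

### 4.4 Reaching the Optimum

**Proposition 4.2.** There is a constant $K_*\ge1$ such that
$$\mathcal E_n\le K_*(\mathcal E_n-\mathcal E_{n+1})+\tfrac12\,\mathcal E_{n-1},\qquad n\ge2 .$$

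*Proof.* Let $\beta=b^*$ on $\{\mathcal R^n\le g^n\}$ and $\beta=b^n$ elsewhere, and put $w=w_\beta$. Then $\mathcal D(\beta)\le\mathcal D(b^n)\le C\mathcal E_n$. By (4.1), (4.2) and (3.11),
$$\mathcal E_n\le\langle w\,\min(\mathcal R^n,g^n)\rangle .$$
For $K,K'\ge K_0$, we split the right side over three sets.

On $\{w>K\}$, use Hölder's inequality with $s=1+\varepsilon/2$ and its conjugate exponent $s'$. By (4.6) and Lemma 4.1, the contribution is at most
$$\langle w^s\mathbf 1_{\{w>K\}}\rangle^{1/s}\,\langle(g^n)^{s'}\rangle^{1/s'}\le CK^{-\varepsilon/(2s)}\mathcal E_{n-1}.$$
Fix $K$ so that this is at most $\frac14\mathcal E_{n-1}$.

On $\{w\le K,\ w_{n+1}<1/K'\}$, use (4.5), (4.6) and Lemma 4.1. The contribution is at most
$$K\,\langle\mathbf 1_{\{w_{n+1}<1/K'\}}\rangle^{1/2}\,\langle(g^n)^2\rangle^{1/2}\le CK(K')^{-\varepsilon/2}\mathcal E_{n-1}.$$
Fix $K'$ so that this is also at most $\frac14\mathcal E_{n-1}$.

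On the remaining set, $w\le KK'w_{n+1}$. By (4.4), the contribution is at most $KK'(\mathcal E_n-\mathcal E_{n+1})$. ∎

We can now state the main result.

**Theorem 4.1.** Let $\rho,\lambda>0$ be arbitrary. Suppose that $\Lambda_2<\infty$ and that Assumptions 2.1 and 2.2 hold.

(i) $V^*$ is the unique solution of (2.4) in $\mathcal C^2$, and $\pi^*=\Gamma(\cdot,DV^*,\cdot)$ is an optimal relaxed control. There is $\alpha>0$ such that $V^*\in\mathcal C^{k,\alpha}$ whenever $k\ge2$ and $\Lambda_k<\infty$.

(ii) If $\Lambda_k<\infty$ for all $k$ and $v^0\in\mathcal C^\infty$, then the PIA is well defined and every $v^n$ lies in $\mathcal C^\infty$. In particular, the run is classical.

(iii) There are $C>0$ and $q\in(0,1)$ such that every classical run satisfies, for all $n\ge1$, the inequalities $v^n\le v^{n+1}\le V^*$ and
$$\|V^*-v^n\|_\infty+\sup_{x\in\mathbb R^d}\int_{B_1(x)}\mathrm{KL}\big(\pi^n(z,\cdot)\,\|\,\pi^*(z,\cdot)\big)\,dz\le C\ln\big(2+\|Dv^0\|_\infty\big)\,q^n .$$
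The constants depend only on $d,\bar d,\rho,\lambda,\eta_0,\Lambda_2,U$ and the Lipschitz constant in Assumption 2.2.

*Proof.* Part (i) follows from Proposition 4.1 and Lemma 2.1(i).

For (ii), suppose that $v^{n-1}\in\mathcal C^\infty$. Then $b^n$ and the right side $f^n$ of (2.5) belong to $\mathcal C^\infty$. Equation (2.5) is the special case of (2.4) with the action-independent data $b^n$ and $f^n-\lambda\ln|U|$. Proposition 4.1 and Lemma 2.1(ii) give $v^n\in\mathcal C^k$ for every $k$.

For (iii), let $M_0=\ln(2+\|Dv^0\|_\infty)$. By (4.1) and (4.3),
$$\mathcal E_1\le\rho\|e^1\|_\infty\le\|g^1\|_\infty\le CM_0,$$
which also settles the case $n=1$. For $n\ge2$, put $S_n=K_*\mathcal E_n+\frac34\mathcal E_{n-1}$. Proposition 4.2 gives
$$S_{n+1}\le\big(K_*-\tfrac14\big)\mathcal E_n+\tfrac12\mathcal E_{n-1}\le q_0S_n,\qquad q_0:=1-\frac1{4K_*}.$$
Hence $\mathcal E_n\le CM_0\,q_0^n$, uniformly in the center $x_0$ of $\omega$. By Lemma 4.1,
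$$\sup_{x_0}\int_{B_1(x_0)}(g^n)^s\le C_sM_0\,q_0^n\qquad(s\ge1,\ n\ge2).$$
The case $s=1$ is the bound on the policies. The case $s=p$, together with (4.1) and Corollary 3.1(i), gives $\|e^n\|_\infty\le C(M_0q_0^n)^{1/p}$. Since $M_0\ge\ln2$, the claim holds with $q=q_0^{1/p}$. ∎

**Remark 4.1.** Under the hypotheses of the main theorem of [9], Assumption 2.1 holds and every run is classical [9, Section 3]. So Theorem 4.1 contains that convergence result and gives it a uniform geometric rate for every discount rate. The one extra derivative of $V^*$ stated in [9] follows from (i) by the elliptic Schauder estimates.

**Remark 4.2.** For an everywhere degenerate example, take $d=3$ and $\bar d=2$, with
$$\sigma_1=(\cos x_3,\sin x_3,0),\qquad\sigma_2=(0,0,1).$$
This describes a planar vehicle with noise in its forward motion and in its heading. The covariance matrix has rank two at every point. The fields $\sigma_1,\sigma_2,[\sigma_1,\sigma_2]$ are orthonormal, so (2.1) holds. Theorem 4.1 applies even if the control pushes the vehicle sideways.

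## 5. An Example with Brackets of Step Three

Let $d=\bar d=2$, with coordinates $(x,y)$. Take $U=[-1,1]$, $\rho=\lambda=1$, and
$$b=(0,u),\qquad\sigma_1=(1,0),\qquad\sigma_2=(0,\sin^2x),\qquad r=-M\cos y .$$
All $\Lambda_k$ are finite and Assumption 2.2 holds. The brackets are
$$[\sigma_1,\sigma_2]=(0,\sin2x),\qquad[\sigma_1,[\sigma_1,\sigma_2]]=(0,2\cos2x).$$
So (2.1) holds once the double bracket is added to its left side. With $\sin x$ in place of $\sin^2x$, Theorem 4.1 would apply for every $M$.

**Proposition 5.1.** For large $M$, equation (2.4) for these data has no solution in $\mathcal C^2$.

*Proof.* The equation reads
$$v=L^0v+H_0(v_y)-M\cos y,\qquad L^0=\tfrac12\partial_{xx}+\tfrac12\sin^4x\,\partial_{yy},$$
where $H_0$ is even and $H_0'(p)=\coth p-1/p$. The function $H_0'$ is increasing and concave on $[0,\infty)$, with $H_0''(0)=\frac13$ and $H_0'(2)>\frac12$. Hence $0\le H_0'(p)\le p/3$ for $p\ge0$, and $H_0'(p)\ge p/4$ on $[0,2]$.

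Suppose that $v\in\mathcal C^2$ is a solution. It is unique by Lemma 2.1, so it is $\pi$-periodic in $x$, and even and $2\pi$-periodic in $y$. Thus $w=v_y$ vanishes on the lines $y=0$ and $y=\pi$.

If $\phi$ is smooth and $w-\phi$ has a local minimum at a point, then at that point
$$w\ge L^0\phi+H_0'(w)\,\phi_y+M\sin y. \tag{5.1}$$
To see this, make the minimum strict by a quartic perturbation. Apply the second derivative test to the difference quotients of $v$ in $y$, and pass to the limit. This is legitimate because the quotients converge to $w$ locally in $C^1$, and the coefficients of $L^0$ do not depend on $y$.

*Step 1: a first lower bound.* Taking $\phi$ constant in (5.1) shows that $w\ge0$ for $0\le y\le\pi$. At a negative minimum of $w-10\sin y$ in this strip, (5.1) would give
$$10\sin y>\big(M-5-\tfrac{100}3\big)\sin y .$$
So for $M\ge50$ we have $w\ge10\sin y$ in the strip.

*Step 2: a steep barrier.* For $\eta>0$ and $y\ge0$, set
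$$k=\sin^2x+\eta,\qquad z=\frac y{12k^2},\qquad\Theta=\psi(z),\qquad\psi(z)=\frac z{\sqrt{1+z^2}}.$$
We have $|\psi''|\le3\psi\psi'$ and $z|\psi''|\le3\psi'$. From $k_x^2\le4k$ and $|k_{xx}|\le2$ we get $z_x^2\le16z^2/k$ and $|z_{xx}|\le28z/k$. Consequently
$$\tfrac12\sin^4x\,|\Theta_{yy}|\le\tfrac18\Theta\Theta_y,\qquad\tfrac12|\Theta_{xx}|\le\frac{38\,z\,\psi'(z)}k=38\sqrt{12}\,(\Theta\Theta_y)^{3/4}\,y^{1/4}.$$
By Young's inequality, there is a constant $C_2$, independent of $\eta$, such that
$$L^0\Theta\ge-\tfrac14\Theta\Theta_y-C_2\,y. \tag{5.2}$$

*Step 3: comparison.* Let $M\ge\max(50,2C_2)$ and fix $t\in(0,\frac14)$. On the strip $t\le y\le t+\frac14$, consider
$$\phi_\eta(x,y)=\Theta(x,y-t)+4(y-t)\in[0,2].$$
Since $10\sin\frac14>2$, Step 1 shows that $\phi_\eta<w$ on both edges for every $\eta$. It also shows that $\phi_\eta<w$ on the whole strip for large $\eta$.

Suppose that this strict inequality fails for some $\eta>0$. By continuity and periodicity in $x$, there is a largest such $\eta$. For that $\eta$, the function $w-\phi_\eta$ has a zero minimum at an interior point. There, (5.1) and (5.2) give
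$$\phi_\eta\ge-\tfrac14\Theta\Theta_y-C_2y+\tfrac14\phi_\eta\,(\Theta_y+4)+M\sin y\ge\phi_\eta+M\sin y-C_2y>\phi_\eta,$$
which is impossible.

So $w>\phi_\eta$ for all $\eta$. Set $x=0$, let $\eta\to0$, and then let $t\to0$. We obtain $w(0,y)\ge1$ for $0<y<\frac14$. This contradicts the continuity of $w$ and $w(0,0)=0$. ∎

**Remark 5.1.** The example shows that Theorem 4.1 is false at step three, because part (i) fails. It does not decide whether the values $v^n$ alone converge to $V^*$ under a bracket condition of higher step. That question is not settled here, nor is the case of a diffusion coefficient that is both degenerate and controlled.

## Appendix A. Proof of Lemma 2.2

(i) Let $\tau$ range over the fields $\sigma_i$ and $[\sigma_i,\sigma_j]$. The matrix $\mathcal G=\sum_\tau\tau\tau'$ is bounded in $\mathcal C^1$, and $\mathcal G\ge\eta_0I$ by (2.1). Therefore $\Phi=\sum_\tau c_\tau\tau$, where $c_\tau=\tau\cdot\mathcal G^{-1}\Phi$ satisfies
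$$|c_\tau|+|Zc_\tau|\le C\big(|\Phi|+|Z\Phi|\big).$$
The terms with $\tau=\sigma_i$ are bounded directly. For the others, an integration by parts gives
$$\int c_\tau\,(Z_iZ_j-Z_jZ_i)f=\int\big(\operatorname{div}(c_\tau\sigma_j)\,Z_if-\operatorname{div}(c_\tau\sigma_i)\,Z_jf\big).$$
This proves (2.6) for smooth $f$. Mollification and dominated convergence give the Lipschitz case.

(ii) We first prove a Nash inequality. Let $f$ be a Schwartz function, and put $\mathcal Q(f)=\|Zf\|_2^2+\|f\|_2^2$. Let $S_h$ be the Euclidean heat semigroup at time $h^2$. Write $\Phi=DS_h^2f=k*f$, where the kernel satisfies $\int(|k|+|z||Dk|)\,dz\le C/h$.

The commutator $Z_i(k*f)-k*Z_if$ is an integral operator with kernel
$$\big(\sigma_i(x)-\sigma_i(y)\big)\cdot Dk(x-y)+k(x-y)\operatorname{div}\sigma_i(y).$$
Its norm on $L^2$ is therefore at most $C/h$. Hence $\|\Phi\|_2+\|Z\Phi\|_2\le Ch^{-1}\mathcal Q(f)^{1/2}$. By (2.6),
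$$-\frac d{dh}\|S_hf\|_2^2=4h\int\Phi\cdot Df\le C\mathcal Q(f).$$
It follows that $\|f\|_2^2\le Ch\,\mathcal Q(f)+Ch^{-d}\|f\|_1^2$ for all $h>0$. Optimizing in $h$,
$$\|f\|_2^{2+2/d}\le C\,\mathcal Q(f)\,\|f\|_1^{2/d}. \tag{A.1}$$

We finish by the method of Nash [16] and Davies [3]. For $|\xi|\le1$,
$$e^{-\xi\cdot x}L^{\beta_0}e^{\xi\cdot x}=\tfrac12\operatorname{div}(aD\,\cdot)+\tilde\beta\cdot D+\tilde c,\qquad|\operatorname{div}\tilde\beta|+|\tilde c|\le C .$$
After a constant is subtracted, this operator and its adjoint generate contraction semigroups on $L^1$. Their orbits satisfy $\frac d{ds}\|f_s\|_2^2\le-\mathcal Q(f_s)$. By (A.1), both semigroups map $L^1$ to $L^2$ with norm at most $Cs^{-d/2}$. By duality and composition,
$$p_s(x,y)\,e^{\xi\cdot(y-x)}\le Cs^{-d}\qquad(0<s\le1).$$
Choosing the unit vector $\xi$ in the direction of $y-x$ proves (ii). ∎
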